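\documentclass[preprint,11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{probMFT}{Problem MFT}
\newtheorem*{probSLQ}{Problem SLQ}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{An Exact Reduction of LQ Conditional McKean-Vlasov Control with Controlled Diffusion and Finite-State Private Regimes to Standard LQ Control}
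\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a class of finite-horizon linear-quadratic (LQ) McKean-Vlasov control problems is equivalent to standard finite-dimensional LQ problems with unconstrained controls. The state and the control may enter every diffusion coefficient, and neither definiteness nor convexity is assumed. The randomness comes from a common source and finitely many private sources, all independent. Conditional expectations may be taken given the common source and any subfamily of the private ones. The coefficients are bounded. They may depend on the history of the common source and on the current states of private finite Markov chains with constant rates and fully supported initial laws. We construct an explicit standard problem that has the same convexity constant and the same value as the original problem, and is solvable if and only if the original problem is. A linear map that does not depend on the coefficients, together with its adjoint, transfers optimal pairs between the two. With one private source and no regimes, the construction doubles the dimension and replaces the private Wiener process by two independent copies. This extends the solvability theorem of Hounkpe, Firoozi and Gao beyond additive noise and removes its control constraint.
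\end{abstract}

\begin{keyword}
McKean-Vlasov control, Controlled diffusion, Stochastic coefficients, Indefinite weights.
\end{keyword}
\end{frontmatter}

\section{Introduction}

In a McKean-Vlasov control problem, the dynamics and the cost involve the law, or a conditional law, of the state and the control. Such problems describe a planner who manages a large population, and the conditioning accounts for shocks that are shared by its members \cite{CD}. In the linear-quadratic (LQ) case the law enters through expectations. It is then natural to ask whether the problem can be rewritten as a standard LQ problem, to which the classical theory applies without change.

The usual starting point is to separate the state and the control into their means and fluctuations \cite{Yong,Pham}. The two parts of the control do not range over all adapted processes, so this does not yet give a standard problem. Hounkpe, Firoozi and Gao \cite{HFG} treat the case of additive noise, one conditional expectation, and coefficients adapted to the common noise. Their Theorem~1 states, without any convexity assumption, that the problem is solvable if and only if two auxiliary problems are. The second auxiliary problem requires the control to have zero conditional mean. They show that this constraint is inactive when the weights satisfy the usual definiteness conditions.

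Controlled diffusions have been studied by adapting the classical theory. For deterministic coefficients, Sun \cite{Sun} characterizes open-loop solvability through regularized problems. Under uniform convexity, he also solves a standard Riccati equation and uses its solution to pose a deterministic problem for the mean. For a class of coefficients adapted to the conditioning filtration, Mei, Wei and Yong \cite{MWY} prove that uniform convexity is equivalent to strongly regular solvability of a Riccati system. Guo et al.\ \cite{GWWZ} give explicit sufficient conditions for indefinite weights when the conditioning is on a Markov chain. Mean-field problems with Markov regimes are also considered in \cite{NLZ,SXYL}. For general random coefficients, the available tools include forward-backward equations with operator coefficients \cite{WYY}, Lagrange multipliers \cite{XX}, and the recent operator-valued Riccati theory of Wei and Yong \cite{WY}.

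In this paper, we construct one standard LQ problem, finite-dimensional and without control constraints, that is equivalent to the McKean-Vlasov problem. Its coefficients are explicit in the original coefficients and in the rates and marginal laws of the regimes. As in \cite[Theorem~1]{HFG}, no convexity is assumed. The result goes beyond that theorem in four respects.
\begin{enumerate}[(i)]
\item The state, the control and their conditional expectations may enter all diffusion coefficients.
\item The auxiliary controls are unconstrained. In the setting of \cite{HFG}, this removes the constraint for arbitrary weights.
\item The coefficients may depend on private finite-state Markov chains, inside and outside the conditional expectations. They are then not adapted to the common noise.
\item Several conditional expectations may appear, given different and possibly non-nested families of independent sources.
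\end{enumerate}
We know of no earlier equivalence of this kind for controlled diffusions, even with deterministic coefficients and the ordinary expectation. We do not cover the arbitrary dependence on private noise that is allowed in \cite{WYY,XX,WY}. Our chains have constant rates and fully supported initial laws.

Several ingredients come from earlier work. Augmenting a mean-field state according to the modes of a Markov chain is done in discrete time by Ni, Li and Zhang \cite{NLZ}. The need to weight diffusion terms by a separate operator is emphasized in \cite{WY}. The operator that governs our second moments has the form introduced by Lindblad \cite{Lindblad}, and realizing such an operator by a linear SDE is a familiar device in the theory of quantum trajectories \cite{BG}. Our construction of isometries from equal inner products is modeled on the uniqueness of minimal Markov dilations \cite{BP}. Such an isometry identifies only a subspace of the original controls with a subspace of the auxiliary ones. The main additional step is to show that the remaining controls cannot lower the value of either problem.

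The paper proceeds as follows. Section~\ref{sec:form} formulates the problem. Section~\ref{sec:red} defines the auxiliary problem and proves the main result, Theorem~\ref{thm:main}. Its proof rests on Proposition~\ref{prop:adm}, which relates admissible pairs, on Corollary~\ref{cor:cost}, which relates costs, and on Proposition~\ref{prop:conv}, which relates convexity constants. Section~\ref{sec:char} shows how feedback laws are transferred, and Section~\ref{sec:concl} concludes. Two longer proofs are given in the appendices.

\section{Problem Formulation}\label{sec:form}

We first fix the notation. Let $T>0$ and $N\ge1$. For $i=0,\dots,N$, let $(\Omega^i,\F^i_T,\F^i,\mathbb P^i)$ be a filtered probability space that satisfies the usual conditions, has a separable $L^2$ space, and carries a one-dimensional $\F^i$-Wiener process $W^i$. The filtration $\F^i$ need not be generated by $W^i$. We call source $0$ \emph{common} and the other sources \emph{private}.

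Each private source also carries a c\`adl\`ag $\F^i$-Markov chain $\eta^i$ on $\{1,\dots,k_i\}$ with a constant rate matrix $(\lambda^i_{ef})$. We set $p^i_t(e):=\mathbb P^i(\eta^i_t=e)$ and assume that $p^i_0(e)>0$ for all $e$. Then $p^i_t(e)\ge p^i_0(e)\exp(\lambda^i_{ee}t)$ is bounded away from zero on $[0,T]$. The choice $k_i=1$ means that source $i$ has no regimes. We write $\eta:=(\eta^1,\dots,\eta^N)$.

We work on the product $\Omega$ of these spaces, with the completed product filtration $\F$. For a filtration $\mathcal G$, the space of square-integrable $\mathcal G$-progressively measurable processes is denoted by $L^2_{\mathcal G}([0,T],\R^d)$, with norm $\|u\|^2=\E\int_0^T|u_t|^2dt$. A subset of a Hilbert space is \emph{total} if its span is dense. For $\mathcal I\subset\{1,\dots,N\}$, let
\[
\E^{\mathcal I}_t[\,\cdot\,]:=\E\Big[\,\cdot\,\Big|\,\F^0_t\vee\bigvee_{i\in\mathcal I}\F^i_t\Big].
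\]
On $\F_t$-measurable variables, this operator integrates out the private sources that are not in $\mathcal I$.

A \emph{mean-field coefficient} is a finite sum of operators of the form
\begin{equation}\label{eq:coef}
h\longmapsto M_t(\eta_t)\,\E^{\mathcal I}_t\big[M'_t(\eta_t)\,h\big].
\end{equation}
Here $M(e)$ and $M'(e)$ are bounded $\F^0$-progressively measurable matrices for every value $e$ of $\eta$, and $\mathcal I$, $M$, $M'$ may vary from term to term. A \emph{free term} is a process $b_t=b_t(\eta_t)$ such that $b(e)$ is square-integrable and $\F^0$-progressively measurable for every $e$. Terminal coefficients and terminal free terms are defined in the same way from $\F^0_T$-measurable variables.

\begin{probMFT}
Let $\U:=L^2_\F([0,T],\R^d)$. Minimize over $u\in\U$ the cost functional
\begin{equation}\label{eq:cost}
\begin{split}
J(u)=\frac12\E\Big\{&\int_0^T\big[x_t^\tp\mathbf Q_tx_t+2x_t^\tp\mathbf S_tu_t+u_t^\tp\mathbf R_tu_t+2\zeta_t^\tp x_t+2\varpi_t^\tp u_t\big]dt\\
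&+x_T^\tp\mathbf Gx_T+2g^\tp x_T\Big\},
\end{split}
\end{equation}
where the $\R^n$-valued state satisfies
\begin{equation}\label{eq:state}
dx_t=(\mathbf A_tx_t+\mathbf B_tu_t+b_t)dt+\sum_{i=0}^N(\mathbf C^i_tx_t+\mathbf D^i_tu_t+\sigma^i_t)dW^i_t,\qquad x_0=\xi.
\end{equation}
The bold symbols are mean-field coefficients of compatible sizes, $b,\sigma^i,\zeta,\varpi,g$ are free terms, and $\xi$ is square-integrable and $\F_0$-measurable.
\end{probMFT}

These assumptions are in force throughout the paper. No sign condition is placed on the weights.

\begin{definition}[Admissible and Optimal Pairs]
A pair $(x,u)$ is \emph{admissible} if $u\in\U$ and $x$ solves \eqref{eq:state}. It is \emph{optimal} if, in addition, $u$ minimizes $J$. The problem is \emph{solvable} if an optimal pair exists, and its \emph{value} is $\inf J\in[-\infty,\infty)$.
\end{definition}

\begin{definition}[Convexity Constant]
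The \emph{homogeneous problem} is obtained by setting $\xi$ and all free terms to zero. Its admissible pairs are called \emph{homogeneous pairs}, and its cost is denoted by $J^0$. The \emph{convexity constant} is $\kappa:=\inf\{J^0(u):\|u\|=1\}$.
\end{definition}

Since $J-J^0$ is affine, $J$ is convex exactly when $\kappa\ge0$, and uniformly convex exactly when $\kappa>0$. The problem of \cite{HFG} belongs to the case $N=1$, $k_1=1$ and $\mathbf C^i=0$, $\mathbf D^i=0$ for $i=0,1$. In an interbank model, for example, the general formulation allows a bank's volatility to depend on its lending and its coefficients to depend on its own credit rating. It also allows the bank to interact with both its regional average and its sector average.

\section{Reduction Approach}\label{sec:red}

The auxiliary problem is built in two steps. We first represent mean-field coefficients by matrices, and then choose the noises that drive the new state.

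Consider one private source, and omit its index. Let $\varepsilon_1,\dots,\varepsilon_k$ be the standard basis of $\R^k$. For a real square-integrable variable $h$ of this source, measurable at time $t$, define the $\R^{2k}$-valued variable $\theta_th=(y(h),z(h))$ by
\begin{equation}\label{eq:theta}
y_e(h):=\frac{\E[h\ind_{\{\eta_t=e\}}]}{\sqrt{p_t(e)}},\qquad z_e(h):=\big(h-\E[h\,|\,\eta_t]\big)\ind_{\{\eta_t=e\}}.
\end{equation}
Then $\E|\theta_th|^2=\E h^2$. The range of $\theta_t$ consists of all $(y,z)$ such that $y$ is deterministic and each $z_e$ is centered and vanishes outside $\{\eta_t=e\}$. This range is invariant under the algebra
\[
\big\{\diag(a^y,a^z):\ a^y\in\R^{k\times k},\ a^z\in\R^{k\times k}\text{ diagonal}\big\}.
\]
Put $\psi_t:=\theta_t1=(\sqrt{p_t},0)$. Under $\theta_t$, the expectation becomes the matrix $\psi_t\psi_t^\tp$, and multiplication by $\ind_{\{\eta_t=e\}}$ becomes $\pi_e:=\diag(\varepsilon_e\varepsilon_e^\tp,\varepsilon_e\varepsilon_e^\tp)$. Both belong to the algebra.

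For the same source, we define matrices through their action on $(y,z)\in\R^{2k}$. With $\mu_e:=y_e/\sqrt{p_t(e)}$, the \emph{drift matrix} is
\begin{equation}\label{eq:Lambda}
(y,z)\mapsto\bigg(\Big(\frac{1}{\sqrt{p_t(e)}}\sum_f\lambda_{fe}p_t(f)\big(\mu_f-\tfrac12\mu_e\big)\Big)_e,\ \big(\tfrac12\lambda_{ee}z_e\big)_e\bigg).
\end{equation}
For each ordered pair $f\ne e$, there are two \emph{switching matrices},
\begin{equation}\label{eq:V}
(y,z)\mapsto\big(0,\sqrt{\lambda_{fe}}\,z_f\,\varepsilon_e\big),\qquad
(y,z)\mapsto\big(0,\sqrt{\lambda_{fe}p_t(f)}\,(\mu_f-\mu_e)\,\varepsilon_e\big).
\end{equation}
The two \emph{diffusion matrices} are
\begin{equation}\label{eq:Gamma}
(y,z)\mapsto(0,z),\qquad (y,z)\mapsto(0,y).
\end{equation}

We now combine the private sources. Let $r:=\prod_{i=1}^N2k_i$ and $\R^r=\bigotimes_i\R^{2k_i}$, and let $H_t:=L^2(\F^1_t\otimes\dots\otimes\F^N_t)$. From now on, $\theta_t$, $\psi_t$ and $\pi_e$ denote the tensor products over $i$ of the objects above, and $\Alg\subset\R^{r\times r}$ denotes the tensor product of the algebras. For $a\in\Alg$, the relation
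\[
\theta_t\,j_t(a)=a\,\theta_t
\]
defines an operator $j_t(a)$ on $H_t$. The map $j_t$ is a \emph{representation} of $\Alg$: it is linear, multiplicative and unital, and $j_t(a^\tp)=j_t(a)^*$. The matrices \eqref{eq:Lambda}--\eqref{eq:Gamma} of source $i$ act on the $i$th factor of $\R^r$. We write $\Lambda_t$ for the sum of the $N$ drift matrices, $(V^\ell_t)_\ell$ for the list of all switching matrices, and $\Gamma^{i,1},\Gamma^{i,2}$ for the diffusion matrices of source $i$. All of them are deterministic and bounded.

For a mean-field coefficient $\mathbf A$, let $\hat A$ be obtained by making the following replacements in \eqref{eq:coef}:
\[
M_t(\eta_t)\ \to\ \sum_eM_t(e)\otimes\pi_e,\qquad
\E^{\mathcal I}_t\ \to\ I\otimes\bigotimes_{i=1}^N
\begin{cases}I_{2k_i},&i\in\mathcal I,\\ \psi^i_t(\psi^i_t)^\tp,&i\notin\mathcal I,\end{cases}
\]
and likewise for $M'$. Then $\hat A$ is a bounded $\F^0$-progressively measurable block matrix with blocks in $\Alg$, and
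\begin{equation}\label{eq:hat}
\mathbf A_t=j_t(\hat A_t),
\end{equation}
where $j_t$ is applied to each block for fixed $\omega^0\in\Omega^0$. For a free term, set $\hat b_t:=\sum_eb_t(e)\otimes\pi_e\psi_t$. Operators on $H_t$ or on $\R^r$ act on vectors component by component.

Finally, enlarge $\Omega$ by a Wiener space carrying independent Wiener processes $\hat W^\ell$ and $\hat W^{i,m}$, one for each matrix $V^\ell$ and $\Gamma^{i,m}$. Let $\mathcal G_t$ be generated by $\F^1_0,\dots,\F^N_0$ and the new processes up to time $t$. Let $\hat\F_t$ be the completion of $\F^0_t\vee\mathcal G_t$.

\begin{probSLQ}[Auxiliary Problem]
Let $\hat\U:=L^2_{\hat\F}([0,T],\R^{dr})$. Minimize over $U\in\hat\U$ the cost functional
\[
\begin{split}
\hat J(U)=\frac12\E\Big\{&\int_0^T\big[X_t^\tp\hat Q_tX_t+2X_t^\tp\hat S_tU_t+U_t^\tp\hat R_tU_t+2\hat\zeta_t^\tp X_t+2\hat\varpi_t^\tp U_t\big]dt\\
&+X_T^\tp\hat GX_T+2\hat g^\tp X_T\Big\},
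\end{split}
\]
where the $\R^{nr}$-valued state satisfies $X_0=\theta_0\xi$ and
\begin{equation}\label{eq:lift}
\begin{split}
dX_t={}&\big[(\Lambda_t+\hat A_t)X_t+\hat B_tU_t+\hat b_t\big]dt+\big(\hat C^0_tX_t+\hat D^0_tU_t+\hat\sigma^0_t\big)dW^0_t\\
&+\sum_\ell V^\ell_tX_t\,d\hat W^\ell_t+\sum_{i=1}^N\sum_{m=1}^2\Gamma^{i,m}\big(\hat C^i_tX_t+\hat D^i_tU_t+\hat\sigma^i_t\big)d\hat W^{i,m}_t.
\end{split}
\end{equation}
\end{probSLQ}

Problem SLQ has no mean-field terms and no control constraints. Its homogeneous cost and its convexity constant are denoted by $\hat J^0$ and $\hat\kappa$.

\begin{remark}[One Private Source without Regimes]\label{rem:simple}
Let $N=k_1=1$, and write $\mathbf A_th=A_th+\bar A_t\E[h|\F^0_t]$, with the same convention for the other coefficients. Up to the order of coordinates, $X=(Y,Z)$, $U=(v,\alpha)$ and $\hat A=\diag(A+\bar A,A)$. Equation \eqref{eq:lift} reads
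\begin{align*}
dY={}&[(A+\bar A)Y+(B+\bar B)v+b]dt+[(C^0+\bar C^0)Y+(D^0+\bar D^0)v+\sigma^0]dW^0,\\
dZ={}&[AZ+B\alpha]dt+[C^0Z+D^0\alpha]dW^0+[C^1Z+D^1\alpha]d\hat W^{1,1}\\
&+[(C^1+\bar C^1)Y+(D^1+\bar D^1)v+\sigma^1]d\hat W^{1,2},
\end{align*}
with $Y_0=\E[\xi|\F^0_0]$ and $Z_0=\xi-Y_0$. These are the usual equations for the conditional mean and the fluctuation, with two changes. The two terms driven by $W^1$ now have independent noises, and $v$ and $\alpha$ are arbitrary square-integrable adapted processes.
\end{remark}

\begin{remark}[Two Simpler Reductions Fail]
Take $n=d=N=k_1=1$ and $\xi=0$, and write $\bar u_t=\E[u_t|\F^0_t]$.
\begin{enumerate}[(a)]
\item The conditional mean cannot in general be optimized separately, as it is in \cite{HFG}. Let $dx=u\,dW^1$ and $2J(u)=\E[2x_T^2-\int_0^Tu_t^2dt]$. Then $2J(u)=\|u\|^2$, so the problem is solvable. The part of $2J$ that involves the conditional means is $-\|\bar u\|^2$, which is unbounded below.
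\item The constraint cannot in general be dropped unless the noise is split. Let $dx=(u-\bar u+1)dW^1$ and $2J(u)=\E x_T^2$. The value is $T/2$. The unconstrained equation $dZ=(\alpha+1)dW^1$ gives the value $0$, whereas $dZ=\alpha\,d\hat W^{1,1}+d\hat W^{1,2}$ gives $T/2$.
\end{enumerate}
\end{remark}

\subsection{Well-posedness}

Mean-field coefficients are uniformly bounded operators on square-integrable variables. Picard iteration therefore gives unique solutions of \eqref{eq:state} and \eqref{eq:lift}, with square-integrable suprema and continuous dependence on the control. In particular, $J^0$ and $\hat J^0$ are bounded quadratic forms, and $\kappa$ and $\hat\kappa$ are finite.

To compare the two equations, we first set the common source aside and consider two \emph{settings}. Each consists of an increasing family of separable Hilbert spaces, a representation of $\Alg$ on each space, and a linear equation. The \emph{original setting} consists of $H_t$, $j_t$ and
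\begin{equation}\label{eq:set1}
dx_t=\beta_tdt+\sum_{i=1}^N\gamma^i_tdW^i_t .
\end{equation}
The \emph{auxiliary setting} consists of $\hat H_t:=L^2(\mathcal G_t;\R^r)$, $\hat\jmath_t(a)h:=ah$ and
\begin{equation}\label{eq:set2}
dx_t=(\Lambda_tx_t+\beta_t)dt+\sum_\ell V^\ell_tx_t\,d\hat W^\ell_t+\sum_{i=1}^N\sum_{m=1}^2\Gamma^{i,m}\gamma^i_t\,d\hat W^{i,m}_t .
\end{equation}
In statements about arbitrary settings, $(H,j)$ and $(H',j')$ may each stand for either one.

Let $\TT$ be the set of rational multiples of $T$ in $[0,T)$. A \emph{path} on $[q,T]$, $q\in\TT$, is the solution of the equation of the setting with $x_q=h\in H_q$ and square-integrable integrands satisfying $\beta_t,\gamma^i_t\in H_t$. We call $(h,\beta,\gamma^1,\dots,\gamma^N)$ its \emph{data}. A path is \emph{free} if its integrands vanish. Standard estimates for linear SDEs give a constant $c_0$ such that
\begin{equation}\label{eq:est}
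\sup_t\|x_t\|^2\le c_0\Big(\|h\|^2+\int_q^T\Big(\|\beta_t\|^2+\sum_i\|\gamma^i_t\|^2\Big)dt\Big),
\end{equation}
and such that $\|x_t-h\|^2\le c_0(t-q)\|h\|^2$ for free paths. We identify processes with their modifications, and use progressively measurable versions of measurable adapted integrands.

The matrices \eqref{eq:Lambda}--\eqref{eq:Gamma} were chosen so that the two settings obey the same product rule. Define
\[
\mathcal L_t(a):=\Lambda_t^\tp a+a\Lambda_t+\sum_\ell(V^\ell_t)^\tp aV^\ell_t,\qquad
\mathcal M_i(a):=\sum_{m=1}^2(\Gamma^{i,m})^\tp a\,\Gamma^{i,m}.
\]

\begin{lemma}[Product Rule]\label{lem:ito}
The maps $\mathcal L_t$ and $\mathcal M_i$ send $\Alg$ into itself. In both settings, $j_t$ is injective for $t>0$. Moreover, for $a\in\Alg$ and paths $x,\tilde x$ on $[q,T]$, the function $\langle x_t,j_t(a)\tilde x_t\rangle$ is absolutely continuous, with derivative
\begin{equation}\label{eq:ito}
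\langle x_t,j_t(\mathcal L_ta)\tilde x_t\rangle+\langle\beta_t,j_t(a)\tilde x_t\rangle+\langle x_t,j_t(a)\tilde\beta_t\rangle+\sum_{i=1}^N\langle\gamma^i_t,j_t(\mathcal M_ia)\tilde\gamma^i_t\rangle .
\end{equation}
\end{lemma}
\begin{proof}
See \ref{app:ito}.
\end{proof}

\begin{definition}[Transfer Map]
Let $s\in\TT$. A \emph{transfer map} on $[s,T]$ is a family of linear contractions $\Phi_t:H_t\to H'_t$, $s\le t\le T$, with the following properties.
\begin{enumerate}[(i)]
\item It sends measurable adapted processes to measurable processes.
\item $\Phi_tj_t(a)=j'_t(a)\Phi_t$ for all $a\in\Alg$.
\item For $q\in\TT$ with $q\ge s$, it sends the path on $[q,T]$ with data $(h,\beta,\gamma)$ to the path with data $(\Phi_qh,\Phi\beta,\Phi\gamma)$.
\end{enumerate}
\end{definition}

A subspace of $H_t$ is called \emph{invariant} if it is closed and stable under $j_t(\Alg)$. Its orthogonal complement is then invariant too, because $\Alg$ is closed under transposition.

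\begin{proposition}[Extension]\label{prop:ext}
Let $s\in\TT$ and let $\K\subset H_s$ be invariant. There are invariant subspaces $\K_t\subset H_t$, $s\le t\le T$, with $\K_s=\K$, such that the following hold.
\begin{enumerate}[(a)]
\item The orthogonal projections $P_t$ onto $\K_t$ form a transfer map.
\item If $\Psi$ is a transfer map on $[s,T]$ and $\Psi_s\K=0$, then $\Psi_t\K_t=0$ for all $t\ge s$.
\item Let $\theta:\K\to H'_s$ be a linear isometry with $\theta j_s(a)=j'_s(a)\theta$ for all $a\in\Alg$. Then there is a transfer map $\Phi$ on $[s,T]$ such that $\Phi_s=\theta P_s$, $\Phi_t^*\Phi_t=P_t$, and $\Phi^*$ is also a transfer map.
\end{enumerate}
\end{proposition}
\begin{proof}
See \ref{app:ext}.
\end{proof}

We now restore the common source. A square-integrable variable at time $t$ is an element of $L^2(\F^0_t;H_t)$, and $\Phi_t$ acts on it for each fixed $\omega^0$. An \emph{extended path} solves \eqref{eq:set1} or \eqref{eq:set2} with an additional term $\gamma^0_tdW^0_t$, and with square-integrable adapted data that may depend on $\omega^0$. Estimate \eqref{eq:est} remains valid with $\gamma^0$ included. A process is \emph{elementary} if it equals $\chi\ind_{[q,T]}c$, where $q\in\TT$, $q>0$, $\chi$ is a bounded $\F^0_q$-measurable scalar, and $c$ is a free path on $[q,T]$.

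\begin{lemma}[Common Noise]\label{lem:common}
Let $s\in\TT$.
\begin{enumerate}[(a)]
\item The elementary processes with $q\ge s$ are total among the square-integrable adapted processes on $[s,T]$.
\item A transfer map $\Phi$ on $[s,T]$ sends the extended path on $[s,T]$ with data $(h,\beta,\gamma^0,\dots,\gamma^N)$ to the one with data $(\Phi_sh,\Phi\beta,\Phi\gamma^0,\dots,\Phi\gamma^N)$.
\item If $(x,u)$ is a homogeneous pair with $u=0$ on $[0,s)$, then $(\Phi x,\Phi u)$, extended by zero to $[0,s)$, is a homogeneous pair in the target setting.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Step processes $\chi h\ind_{[q,q')}$ are total, where $q>0$, $q\ge s$, $q\in\TT$, $q'\in\TT\cup\{T\}$, $h\in H_q$, and $\chi$ is bounded and $\F^0_q$-measurable. Divide $[q,q')$ into equal intervals $[q_l,q_{l+1})$. On each of them, replace $h$ by the free path $c^l$ that starts from $h$ at $q_l$. The error tends to zero with the mesh. Moreover,
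\[
\ind_{[q_l,q_{l+1})}c^l=\ind_{[q_l,T]}c^l-\ind_{[q_{l+1},T]}c^l,
\]
and the restriction of a free path to a later interval is free.

(b) By linearity, (a) and \eqref{eq:est}, it suffices to consider data with one nonzero entry. This entry is either an initial value $\chi h$, with $\chi$ bounded and $\F^0_s$-measurable and $h\in H_s$, or an elementary integrand $\chi\ind_{[q,T]}c$. Unless the entry is $\gamma^0$, the solution is $\chi$ times a path, and the definition of a transfer map applies. If $\gamma^0=\chi\ind_{[q,T]}c$, then It\^o's product rule and the independence of the Wiener processes show that the solution is $\chi\ind_{[q,T]}(t)(W^0_t-W^0_q)c_t$. Its image has the same form, with the free path $\Phi c$ in place of $c$.

(c) By \eqref{eq:hat}, in either setting the state on $[s,T]$ is the extended path with $x_s=0$ and
\[
\beta=j(\hat A)x+j(\hat B)u,\qquad\gamma^i=j(\hat C^i)x+j(\hat D^i)u,\quad i=0,\dots,N.
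\]
Apply (b) and the relation $\Phi j=j'\Phi$.
\end{proof}

Apply Proposition~\ref{prop:ext} in the original setting with $s=0$, $\K=H_0$ and $\theta=\theta_0:H_0\to\hat H_0$. In the rest of this section, $\Phi$ denotes the resulting transfer map. It depends only on the sources of randomness. Both $\Phi_t^*\Phi_t$ and $\Phi_t\Phi_t^*$ are orthogonal projections.

\begin{proposition}[Admissibility]\label{prop:adm}
If $(x,u)$ is admissible for Problem MFT, then $(\Phi x,\Phi u)$ is admissible for Problem SLQ. If $(X,U)$ is admissible for Problem SLQ, then $(\Phi^*X,\Phi^*U)$ is admissible for Problem MFT.
\end{proposition}
\begin{proof}
We have $\Phi_0\xi=\theta_0\xi$ and $\Phi_0^*\theta_0\xi=\xi$. For one source, the vector $(\sqrt{p_t},0)$ has $\mu\equiv1$ and $z=0$, and $\dot p_t(e)=\sum_f\lambda_{fe}p_t(f)$. Hence \eqref{eq:Lambda} and \eqref{eq:V} give $\dot\psi_t=\Lambda_t\psi_t$ and $V^\ell_t\psi_t=0$. Thus $\psi$ is the free auxiliary path starting from $\theta_01$. The constant $1$ is a free original path, so $\Phi_t1=\psi_t$ and $\Phi_t^*\psi_t=1$.

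Every free term can be written as $b_t=\sum_eb_t(e)\,j_t(\pi_e)1$. It follows that
\begin{equation}\label{eq:free}
\Phi_tb_t=\hat b_t,\qquad\Phi_t^*\hat b_t=b_t.
\end{equation}
Therefore $\Phi(\mathbf Ax+\mathbf Bu+b)=\hat A\Phi x+\hat B\Phi u+\hat b$, and the diffusion coefficients are transformed in the same way. Lemma~\ref{lem:common}(b) gives the first claim. The same argument with $\Phi^*$ gives the second.
\end{proof}

\subsection{Solvability}

Neither $\Phi$ nor $\Phi^*$ need be onto. We first isolate the cost of the controls that they miss.

\begin{corollary}[Cost Functional Decomposition]\label{cor:cost}
For all $u\in\U$ and $U\in\hat\U$,
\begin{equation}\label{eq:split}
J(u)=\hat J(\Phi u)+J^0(u-\Phi^*\Phi u),\qquad
\hat J(U)=J(\Phi^*U)+\hat J^0(U-\Phi\Phi^*U).
\end{equation}
\end{corollary}
\begin{proof}
Let $(x,u)$ be admissible and put $P:=\Phi^*\Phi$. By Proposition~\ref{prop:adm}, $(Px,Pu)$ is admissible, so $(x-Px,u-Pu)$ is a homogeneous pair. The projection $P_t$ commutes with every mean-field coefficient, and $P_t\mathbf S_tP_t=\Phi_t^*\hat S_t\Phi_t$. Hence
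\[
\E[x_t^\tp\mathbf S_tu_t]=\E[(\Phi_tx_t)^\tp\hat S_t\Phi_tu_t]+\E[(x_t-P_tx_t)^\tp\mathbf S_t(u_t-P_tu_t)].
\]
The other quadratic terms split in the same way. By \eqref{eq:free}, $\E[\zeta_t^\tp x_t]=\E[\hat\zeta_t^\tp\Phi_tx_t]$, and likewise for $\varpi$ and $g$. This proves the first identity. Exchanging the roles of $\Phi$ and $\Phi^*$ proves the second.
\end{proof}

It remains to control the sign of the last term in each identity. To do so, we cut a control into orthogonal pieces according to the time at which they first appear. Each piece can then be reproduced in the other setting by a transfer map of its own.

\begin{proposition}[Convexity]\label{prop:conv}
The convexity constants satisfy $\kappa=\hat\kappa$.
\end{proposition}
\begin{proof}
Take the two settings in either order. Denote their homogeneous costs by $J^0$ and $J'^{\,0}$, and their convexity constants by $\kappa$ and $\kappa'$. It suffices to prove that $J^0(u)\ge\kappa'\|u\|^2$ for all $u$. By continuity and Lemma~\ref{lem:common}(a), we may assume that each component of $u$ is a finite sum of elementary processes. Let $0<t_1<\dots<t_L$ be their starting times.

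\textbf{Step 1: Representations of $\Alg$.} After a permutation of coordinates, $\Alg$ is a block-diagonal algebra $\bigoplus_\rho\R^{d_\rho\times d_\rho}$. Let $E^\rho_{pp'}$ be its matrix units, and let $j$ be a representation on a separable Hilbert space. If $v$ is a unit vector in the range of $j(E^\rho_{11})$, the vectors $j(E^\rho_{p1})v$, $1\le p\le d_\rho$, are orthonormal. They span an invariant subspace on which $j(a)$ is given by the $\rho$th block of $a$. We call it a \emph{cell of type $\rho$}.

Letting $v$ run through orthonormal bases of these ranges writes the space as a countable orthogonal sum of cells. If $j$ is injective, every type occurs. Two cells of the same type, in any two representations, are related by an isometry that intertwines the representations.

\textbf{Step 2: Splitting the control.} Write $H_{t_1}$ as an orthogonal sum of cells, and extend each cell to $[t_1,T]$ by Proposition~\ref{prop:ext}. For $l=2,\dots,L$, take the orthogonal complement in $H_{t_l}$ of all the subspaces obtained so far. It is invariant. Write it as an orthogonal sum of cells, and extend these to $[t_l,T]$.

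This gives countably many families $(\K^\nu_t)_{t\ge s_\nu}$, with $s_\nu\in\{t_1,\dots,t_L\}$. Let $P^\nu_t$ be the corresponding projections, with $P^\nu_t:=0$ for $t<s_\nu$. If $\nu\ne\nu'$ and $s_\nu\le s_{\nu'}$, then $P^\nu$ annihilates $\K^{\nu'}$ at time $s_{\nu'}$ by construction. Parts (a) and (b) of Proposition~\ref{prop:ext} give
\begin{equation}\label{eq:orth}
\K^\nu_t\perp\K^{\nu'}_t,\qquad t\ge s_{\nu'}.
\end{equation}
By construction, we also have $\sum_{s_\nu\le t_l}P^\nu_{t_l}=I$.

Let $c$ be a free path on $[t_l,T]$. For $s_\nu\le t_l$, the path $P^\nu c$ is free and starts from $P^\nu_{t_l}c_{t_l}$. By \eqref{eq:est}, $c_t=\sum_{s_\nu\le t_l}P^\nu_tc_t$ for every $t\ge t_l$. Setting $u^\nu:=P^\nu u$, we obtain the orthogonal expansion
\[
u=\sum_\nu u^\nu,\qquad\|u\|^2=\sum_\nu\|u^\nu\|^2 .
\]

\textbf{Step 3: Splitting the cost.} Let $(x^\nu,u^\nu)$ be the homogeneous pair with control $u^\nu$. By Lemma~\ref{lem:common}(c), $(P^\nu x^\nu,u^\nu)$ is also a homogeneous pair, so $x^\nu=P^\nu x^\nu$ by uniqueness. The weights commute with $P^\nu$. Hence all cross terms vanish by \eqref{eq:orth}, and continuity gives $J^0(u)=\sum_\nu J^0(u^\nu)$.

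\textbf{Step 4: Transferring each piece.} Since $s_\nu>0$, the representation $j'_{s_\nu}$ is injective by Lemma~\ref{lem:ito}. By Step~1, there is an intertwining isometry from the cell $\K^\nu_{s_\nu}$ into $H'_{s_\nu}$. Proposition~\ref{prop:ext}(c) extends it to a transfer map $\Phi^\nu$ with $(\Phi^\nu)^*\Phi^\nu=P^\nu$. By Lemma~\ref{lem:common}(c), $(\Phi^\nu x^\nu,\Phi^\nu u^\nu)$ is a homogeneous pair in the second setting. The map $\Phi^\nu_t$ is isometric on $\K^\nu_t$ and intertwines the weights. Therefore
\[
J^0(u^\nu)=J'^{\,0}(\Phi^\nu u^\nu)\ge\kappa'\|\Phi^\nu u^\nu\|^2=\kappa'\|u^\nu\|^2 .
\]
Summing over $\nu$ completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}[Solvability]\label{thm:main}
Under the assumptions of Section~\ref{sec:form}, Problem MFT and Problem SLQ have the same convexity constant and the same value in $[-\infty,\infty)$. Problem MFT is solvable if and only if Problem SLQ is solvable. Furthermore:
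\begin{enumerate}[(a)]
\item If $(X,U)$ is optimal for Problem SLQ, then $(\Phi^*X,\Phi^*U)$ is optimal for Problem MFT.
\item If $(x,u)$ is optimal for Problem MFT, then $(\Phi x,\Phi u)$ is optimal for Problem SLQ.
\item If the problems are solvable, their optimal controls of minimal norm, $u^\circ$ and $U^\circ$, satisfy $U^\circ=\Phi u^\circ$, $u^\circ=\Phi^*U^\circ$ and $\|u^\circ\|=\|U^\circ\|$.
\end{enumerate}
\end{theorem}
\begin{proof}
The constants agree by Proposition~\ref{prop:conv}. Suppose that $\kappa<0$, and choose $u$ with $J^0(u)<0$. Then $J(\tau u)=\tau^2J^0(u)+O(\tau)\to-\infty$ as $\tau\to\infty$. The same argument applies to $\hat J$. Both values are then $-\infty$, and neither problem is solvable.

Suppose that $\kappa\ge0$. Both $J^0$ and $\hat J^0$ are nonnegative, so \eqref{eq:split} gives
\[
\hat J(\Phi u)\le J(u),\qquad J(\Phi^*U)\le\hat J(U),\qquad u\in\U,\ U\in\hat\U .
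\]
Thus the values coincide, and $\Phi$ and $\Phi^*$ send minimizers to minimizers. With Proposition~\ref{prop:adm}, this proves the equivalence of solvability, (a) and (b).

The two sets of minimizers are closed and convex. When they are nonempty, each has a unique element of minimal norm. Since $\Phi$ and $\Phi^*$ are contractions,
\[
\|U^\circ\|\le\|\Phi u^\circ\|\le\|u^\circ\|\le\|\Phi^*U^\circ\|\le\|U^\circ\| .
\]
Equality holds throughout, which proves (c).
\end{proof}

\begin{remark}[Uniqueness]
If $\kappa>0$, both problems are uniquely solvable. If $\kappa=0$, uniqueness need not carry over. In Remark~\ref{rem:simple}, take natural Wiener filtrations, $T=1$, $dx=u\,dt$, $x_0=0$ and
\[
2J(u)=\|u\|^2-\E\big(x_1-\E[x_1|\F^0_1]\big)^2 .
\]
By the Cauchy-Schwarz inequality, $J\ge0$. Equality forces $u$ to be constant in time with zero conditional mean, and hence $u=0$ because $\F_0$ is trivial. In Problem SLQ, every control $(0,\alpha)$ with constant $\alpha$ is optimal.
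\end{remark}

When the private noises are additive and there are no regimes, the auxiliary problem decouples.

\begin{corollary}[Unconstrained Decomposition]\label{cor:dec}
Suppose that $k_i=1$, $\mathbf C^i=0$ and $\mathbf D^i=0$ for $i=1,\dots,N$. Then Problem SLQ is a sum of $2^N$ decoupled, unconstrained standard LQ problems with states in $\R^n$. Problem MFT is solvable if and only if all of them are, and its value is the sum of their values.
\end{corollary}
\begin{proof}
The algebra $\Alg$ consists of the diagonal matrices of order $2^N$. Moreover, $\Lambda=0$ and there are no switching matrices. The matrices $\Gamma^{i,m}$ multiply only the terms $\hat\sigma^i$. Hence \eqref{eq:lift} and $\hat J$ split along the coordinates of $\R^r$. A finite sum of functionals of separate variables attains its infimum exactly when each of them does. The claim follows from Theorem~\ref{thm:main}.
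\end{proof}

\begin{remark}[Comparison with Existing Results]
For the model of \cite{HFG}, the two problems in Corollary~\ref{cor:dec} have the dynamics and costs of Problems~1 and~2 of that paper, with unconstrained $\hat\F$-adapted controls. The independent randomness that does not enter a given problem can be discarded. Indeed, freezing it turns a control into a family of controls that do not use it, and the cost is the average of their costs by Fubini's theorem. Hence the solvability equivalence of \cite[Theorem~1]{HFG} remains true, for arbitrary weights, after the constraint $\E[\alpha_t|\F^0_t]=0$ is deleted from Problem~2.
\end{remark}

Since $\Phi$ does not depend on the cost, it can serve several costs at once. Split the control into finitely many groups of components. Let player $p$ choose the $p$th group so as to minimize a cost $J_p$ of the form \eqref{eq:cost}.

\begin{corollary}[Games]
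The game with dynamics \eqref{eq:state} and costs $(J_p)$ has an open-loop Nash equilibrium if and only if the standard game with dynamics \eqref{eq:lift} and costs $(\hat J_p)$ has one. The maps $\Phi$ and $\Phi^*$ send equilibria to equilibria.
\end{corollary}
\begin{proof}
Let $u$ be an equilibrium. Then $J^0_p\ge0$ on controls supported in the $p$th group. Proposition~\ref{prop:conv}, applied to the problem with only these components, gives the same for $\hat J^0_p$. If $U$ is supported in the $p$th group, the two identities \eqref{eq:split} give
\[
\hat J_p(\Phi u+U)-\hat J_p(\Phi u)=J_p(u+\Phi^*U)-J_p(u)+\hat J^0_p(U-\Phi\Phi^*U)\ge0 .
\]
Thus $\Phi u$ is an equilibrium. The converse is symmetric.
\end{proof}

\subsection{Characterization of Optimal Control}\label{sec:char}

The map $\Phi^*$ is not given by a pathwise formula. However, it does not have to be computed when the auxiliary control is a feedback with blocks in $\Alg$.

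\begin{theorem}[Feedback Representation]\label{thm:fb}
Suppose that Problem SLQ has an optimal pair with $U_t=\Theta_tX_t+\vartheta_t\psi_t$. Here $\Theta$ and $\vartheta$ are $\F^0$-progressively measurable arrays of $d\times n$ and $d\times1$ blocks in $\Alg$, not necessarily bounded. Then Problem MFT has an optimal pair with
\[
u_t=j_t(\Theta_t)x_t+j_t(\vartheta_t)1 .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, $(x,u):=(\Phi^*X,\Phi^*U)$ is optimal. For almost every $(t,\omega^0)$, the feedback relation is an identity in $\hat H_t^d$ with constant matrices. Apply $\Phi^*_t$ to it, and use $\Phi^*_ta=j_t(a)\Phi^*_t$ and $\Phi^*_t\psi_t=1$.
\end{proof}

For $N=1$, the gain consists of $d\times n$ matrices $\Theta^y_{ef}$ and $\Theta^z_e$. Put $m_t(e):=\E[x_t\ind_{\{\eta_t=e\}}|\F^0_t]/p_t(e)$. By \eqref{eq:theta}, on the event $\{\eta_t=e\}$,
\[
j_t(\Theta_t)x_t=\Theta^z_e\big(x_t-m_t(e)\big)+\sum_f\sqrt{\frac{p_t(f)}{p_t(e)}}\;\Theta^y_{ef}\,m_t(f).
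\]
The next result gives a case in which the required block structure is automatic. We apply $\mathcal L_t$ and $\mathcal M_i$ block by block, and let $\mathcal M_0$ be the identity.

\begin{corollary}[Riccati Feedback]
Suppose that the free terms vanish, that the coefficients do not depend on $\omega^0$, and that $\hat Q,\hat R,\hat G$ are symmetric. Set
\[
\mathcal R(\Pi):=\hat R+\sum_{i=0}^N(\hat D^i)^\tp\mathcal M_i(\Pi)\hat D^i,\qquad
\mathcal S(\Pi):=\Pi\hat B+\hat S+\sum_{i=0}^N(\hat C^i)^\tp\mathcal M_i(\Pi)\hat D^i .
\]
Assume that the classical Riccati equation of Problem SLQ,
\[
-\dot\Pi=\mathcal L(\Pi)+\hat A^\tp\Pi+\Pi\hat A+\sum_{i=0}^N(\hat C^i)^\tp\mathcal M_i(\Pi)\hat C^i+\hat Q-\mathcal S(\Pi)\mathcal R(\Pi)^{-1}\mathcal S(\Pi)^\tp,\quad\Pi_T=\hat G,
\]
has a symmetric solution on $[0,T]$ with $\mathcal R(\Pi)\ge\delta I$ for some $\delta>0$. Then $\Pi$ and $\Theta:=-\mathcal R(\Pi)^{-1}\mathcal S(\Pi)^\tp$ have blocks in $\Alg$. The feedback $u_t=j_t(\Theta_t)x_t$ is optimal for Problem MFT, and the value is $\frac12\E[\xi^\tp j_0(\Pi_0)\xi]$.
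\end{corollary}
\begin{proof}
Matrices with blocks in $\Alg$ are stable under products, transposition and inversion. By Lemma~\ref{lem:ito}, they are also stable under $\mathcal L_t$ and $\mathcal M_i$. The right-hand side of the equation therefore preserves this linear subspace, which contains $\hat G$. It is also uniformly Lipschitz near the solution. Local existence in the subspace and uniqueness show that $\Pi$ stays in the subspace, and hence $\Theta$ has blocks in $\Alg$. It\^o's formula gives
\[
2\hat J(U)=\E[X_0^\tp\Pi_0X_0]+\E\int_0^T(U_t-\Theta_tX_t)^\tp\mathcal R(\Pi_t)(U_t-\Theta_tX_t)\,dt .
\]
Since $\Theta$ is bounded, $U=\Theta X$ is admissible and optimal. Apply Theorems~\ref{thm:main} and~\ref{thm:fb}.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that LQ conditional McKean-Vlasov problems with controlled diffusion, independent private sources and finite-state private regimes are equivalent to explicit standard LQ problems, under the assumptions of Section~\ref{sec:form}. The equivalence preserves the convexity constant, the value, solvability and the optimal control of minimal norm. Any criterion for these properties in standard problems with several Wiener processes therefore becomes a criterion for the McKean-Vlasov problem. The proof uses the finite dimension of the algebra generated by the regimes and the conditional expectations. It does not cover coefficients that depend on the whole history of a private source.

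\appendix

\section{Proof of Lemma~\ref{lem:ito}}\label{app:ito}

\subsection{Algebraic Properties}

Consider one source, and let $a=\diag(a^y,a^z)$. The drift matrix \eqref{eq:Lambda} belongs to the algebra. For the first switching matrix in \eqref{eq:V}, we have $V^\tp aV=\lambda_{fe}a^z_{ee}\diag(0,\varepsilon_f\varepsilon_f^\tp)$. For the second, $V^\tp aV$ is supported in the $y$-block. Finally, $\mathcal M(a)=\diag(a^z,a^z)$. Thus $\mathcal L_t$ and $\mathcal M$ preserve the algebra. For several sources, $\mathcal M_i$ acts on the $i$th tensor factor, and $\mathcal L_t$ is the sum of the one-source maps, each acting on its own factor. Hence they preserve $\Alg$.

The representation $\hat\jmath_t$ is clearly injective. For one source and $t>0$, the range of $\theta_t$ contains every vector $(y,0)$. It also contains $(0,z_e(W_t)\varepsilon_e)$ for each $e$. This variable is nonzero, because $p_t(e)>0$ and the law of $W_t$ has no atoms. So $a\theta_t=0$ implies $a=0$. A tensor product of injective linear maps is injective, and therefore $j_t$ is injective for every $N$.

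\subsection{The Product Rule}

In the auxiliary setting, \eqref{eq:ito} is It\^o's formula for $\E[x_t^\tp a\tilde x_t]$. We turn to the original setting, first with $N=1$.

Write $\ind_e:=\ind_{\{\eta_t=e\}}$. The process $\ind_{\{\eta_t=e\}}-\int_0^t\lambda_{\eta_\tau e}\,d\tau$ is a martingale of finite variation, so its covariation with the continuous processes $x$ and $x\tilde x$ vanishes. Since $x$ and $\tilde x$ have square-integrable suprema, the local martingales in the integration by parts formula are martingales. Hence
\begin{align*}
\frac{d}{dt}\E[x\ind_e]&=\E[\beta\ind_e]+\sum_f\lambda_{fe}\E[x\ind_f],\\
\frac{d}{dt}\E[x\tilde x\ind_e]&=\E[(\beta\tilde x+x\tilde\beta+\gamma\tilde\gamma)\ind_e]+\sum_f\lambda_{fe}\E[x\tilde x\ind_f].
\end{align*}
Let $(y,z)=\theta_tx_t$ and $\mu_e=y_e/\sqrt{p_t(e)}$, and use tildes for the same quantities of $\tilde x$. The first identity, together with $\dot p_t(e)=\sum_f\lambda_{fe}p_t(f)$, gives
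\begin{equation}\label{eq:ydot}
\dot y_e=y_e(\beta)+\frac1{\sqrt{p_t(e)}}\sum_f\lambda_{fe}p_t(f)\big(\mu_f-\tfrac12\mu_e\big).
\end{equation}
For all $h,\tilde h\in H_t$, we have $\E[h\tilde h\ind_e]=y_e(h)y_e(\tilde h)+\E[z_e(h)z_e(\tilde h)]$. Put $w_e:=\E[z_e\tilde z_e]=\E[x\tilde x\ind_e]-y_e\tilde y_e$. The second identity and \eqref{eq:ydot} give
\begin{equation}\label{eq:wdot}
\begin{split}
\dot w_e={}&\E[z_e(\beta)\tilde z_e+z_ez_e(\tilde\beta)]+\lambda_{ee}w_e\\
&+\sum_{f\ne e}\lambda_{fe}\big[w_f+p_t(f)(\mu_f-\mu_e)(\tilde\mu_f-\tilde\mu_e)\big]\\
&+\E[z_e(\gamma)z_e(\tilde\gamma)]+y_e(\gamma)y_e(\tilde\gamma).
\end{split}
\end{equation}

Now differentiate $\langle x,j_t(a)\tilde x\rangle=y^\tp a^y\tilde y+\sum_ea^z_{ee}w_e$. The terms containing $\beta$ or $\tilde\beta$ add up to $\langle\beta,j_t(a)\tilde x\rangle+\langle x,j_t(a)\tilde\beta\rangle$. By \eqref{eq:Lambda}, the sums in \eqref{eq:ydot} and the terms $\lambda_{ee}w_e$ contribute $\langle x,j_t(\Lambda_t^\tp a+a\Lambda_t)\tilde x\rangle$. By \eqref{eq:V}, the second line of \eqref{eq:wdot} contributes $\sum_\ell\langle x,j_t((V^\ell_t)^\tp aV^\ell_t)\tilde x\rangle$. By \eqref{eq:Gamma}, the third line contributes $\langle\gamma,j_t(\mathcal Ma)\tilde\gamma\rangle$. This proves \eqref{eq:ito} for $N=1$.

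For general $N$, both sides of the integrated form of \eqref{eq:ito} are linear in $a$, and are bounded bilinear forms in the data of the two paths. It therefore suffices to take $a=\bigotimes_ia^i$ and data with one nonzero entry. We may take this entry to be an initial value $\bigotimes_ih^i$, in which case we put $q'=q$, or an integrand $\ind_{[q',T]}\bigotimes_ih^i$. In both cases $h^i\in L^2(\F^i_{q'})$.

On $[q',T]$, such a path is a product $\bigotimes_ix^i$ of one-source paths. All factors are constant, except possibly one of the form $(t-q')h^i$ or $(W^i_t-W^i_{q'})h^i$. Given two such paths, all terms vanish before the later of their two times $q'$. After that time,
\[
\langle x_t,j_t(a)\tilde x_t\rangle=\prod_{i=1}^N\langle x^i_t,j^i_t(a^i)\tilde x^i_t\rangle .
\]
The Leibniz rule and the case $N=1$ now give \eqref{eq:ito}. \qed

\section{Proof of Proposition~\ref{prop:ext}}\label{app:ext}

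\subsection{Generated Paths}

Fix a basis $\mathfrak B$ of $\Alg$ and a countable total subset $\{h_m\}$ of $\K$. We define \emph{generated paths} recursively. Those of depth $0$ are the free paths on $[s,T]$ that start from the vectors $h_m$.

Let $v$ be a generated path of depth $l$ on $[q_0,T]$. Let $a\in\mathfrak B$, and let $q\in\TT$ with $q\ge q_0$. Consider the $N+2$ paths on $[q,T]$ for which one entry of the data is $j(a)v$ and all other entries are zero. For the initial value, this entry is $j_q(a)v_q$. These paths are generated of depth $l+1$, and $v$ is called their \emph{parent}.

A generated path is set to zero before its starting time, and is always considered together with the sequence of choices that produced it. There are countably many generated paths. Define
\[
\K_t:=\overline{\operatorname{span}}\{j_t(a)v_t:\ a\in\mathfrak B,\ v\text{ generated}\}.
\]
This subspace is invariant, and induction on the depth gives $\K_s=\K$.

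If $\Psi$ is as in (b), another induction shows that $\Psi v$ has zero data for every generated $v$. Hence $\Psi v=0$, which proves (b).

Let $\theta$ be as in (c). For each generated path $v$, let $v'$ be the path of the second setting that is produced by the same choices from the vectors $\theta h_m$. Let $\K'_t$ be the corresponding subspaces. We prove (c) in three steps. Statement (a) is the special case in which the two settings coincide and $\theta$ is the inclusion, since the construction below then gives $\Phi=P$.

\subsection{Construction of the Transfer Map}

\textbf{Step 1: Inner products agree.} We claim that, for all generated $v,w$, all $a\in\Alg$ and all $t\in[s,T]$,
\[
\Delta_t(a):=\langle v_t,j_t(a)w_t\rangle-\langle v'_t,j'_t(a)w'_t\rangle=0 .
\]
We use induction on the sum of the two depths. By symmetry, assume that the starting time $q$ of $v$ is not earlier than that of $w$. The claim is trivial for $t<q$.

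We first check that $\Delta_q=0$. If $v$ has positive depth, then $v_q$ is either zero or $j_q(a_1)$ applied to its parent, for some $a_1\in\mathfrak B$. The same holds for $v'_q$, so the induction hypothesis applies. If $v$ has depth $0$, both paths start at $s$. In that case the same argument applies to $w$, unless $w$ also has depth $0$. If both depths are $0$, then $\Delta_s=0$ because $\theta$ is an intertwining isometry.

Now apply \eqref{eq:ito} on $[q,T]$ in both settings, and subtract. Each nonzero term containing an integrand of $v$ or $w$ has the form $\langle\bar v_t,j_t(\bar a)\bar w_t\rangle$. Here $\bar v$ is $v$ or its parent, $\bar w$ is $w$ or its parent, and at least one of them is a parent. The element $\bar a\in\Alg$ is the same in both settings. These terms cancel by the induction hypothesis, and we are left with
\[
\Delta_t(a)=\int_q^t\Delta_\tau(\mathcal L_\tau a)\,d\tau,\qquad a\in\Alg .
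\]
The maps $\mathcal L_\tau$ are uniformly bounded on $\Alg$. Gronwall's inequality, applied to the norm of the linear functional $\Delta_t$, gives $\Delta=0$.

Consequently, $j_t(a)v_t\mapsto j'_t(a)v'_t$ extends to a unitary map $\Upsilon_t:\K_t\to\K'_t$ that intertwines the representations. Set $\Phi_t:=\Upsilon_tP_t$. Then $\Phi_s=\theta P_s$, $\Phi_t^*\Phi_t=P_t$ and $\Phi_tj_t(a)=j'_t(a)\Phi_t$.

To check measurability, apply the Gram-Schmidt procedure for each $t$ to the two countable spanning families, recording a zero vector whenever a residual vanishes. This gives measurable functions $e_l(t)$ and $e'_l(t)=\Upsilon_te_l(t)$, and $\Phi_th=\sum_l\langle h,e_l(t)\rangle e'_l(t)$. Thus $\Phi$ preserves measurability.

\textbf{Step 2: Data in the subspaces.} Let $x$ be a path on $[q,T]$, $q\ge s$, with $h\in\K_q$ and $\beta_t,\gamma^i_t\in\K_t$ for almost every $t$. We show that $x_t\in\K_t$, and that $\Upsilon x$ is the path with data $(\Upsilon_qh,\Upsilon\beta,\Upsilon\gamma)$.

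The vectors $j_q(a)v_q$, with $a\in\mathfrak B$ and $v$ starting no later than $q$, are total in $\K_q$. Next, consider the integrands $\ind_{[q',T]}j(a)v$, where $a\in\mathfrak B$ and $q'\in\TT$ is not earlier than $q$ or the starting time of $v$. These are total among the square-integrable integrands on $[q,T]$ with values in $\K_t$. Indeed, suppose that such an integrand $\beta$ is orthogonal to all of them. Varying $q'$ gives $\langle\beta_t,j_t(a)v_t\rangle=0$ for almost every $t$. There are only countably many pairs $(a,v)$, so $\beta_t=0$ almost everywhere.

Suppose that one entry of the data is taken from these total sets and the others are zero. Then $x$ is a generated path, and $\Upsilon x=x'$ has the required data by construction. The general case follows from linearity and \eqref{eq:est}, applied in both settings.

\textbf{Step 3: Data orthogonal to the subspaces.} Let $x$ be a path on $[q,T]$, $q\ge s$, with $h\perp\K_q$ and $\beta_t,\gamma^i_t\perp\K_t$ for almost every $t$. We show that $x_t\perp\K_t$. For a generated path $v$ with starting time $q_0$, put $\Delta_t(a):=\langle x_t,j_t(a)v_t\rangle$. We prove that $\Delta=0$ on $[q,T]$ by induction on the depth of $v$. Only $t\ge\max(q,q_0)$ needs attention.

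If $q\ge q_0$, then $\Delta_q=0$ because $h\perp\K_q$. If $q<q_0$, then $v$ has positive depth, and $\Delta_{q_0}=0$ by the induction hypothesis. Now apply \eqref{eq:ito} with $\tilde x=v$. The terms containing $\beta$ or $\gamma^i$ vanish, because $v_t$ and the integrands of $v$ lie in $\K_t$. The term that pairs $x$ with the drift integrand of $v$ vanishes by the induction hypothesis. Only $\Delta_t(\mathcal L_ta)$ remains, and Gronwall's inequality gives $\Delta=0$.

Finally, split arbitrary data into their images under $P$ and $I-P$. Steps~2 and~3 show that $\Phi=\Upsilon P$ sends the path with these data to the path with the transformed data. Hence $\Phi$ is a transfer map. Its adjoint is $\Upsilon^{-1}P'$, where $P'_t$ is the projection onto $\K'_t$. This is the map produced by the same construction from $\theta^{-1}:\theta\K\to H_s$ and the vectors $\theta h_m$, so it is a transfer map as well. \qed

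\end{document}
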